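\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Surf}{\mathbb{S}}
\newcommand{\ssat}[1]{$\Surf$-\textsc{Sat}$(\Gamma)$-$#1$}
\newcommand{\psat}[1]{\textsc{Planar Sat}$(\Gamma)$-$#1$}
\newcommand{\psatstar}{\textsc{Planar Sat}$^*(\Gamma)$}
\newcommand{\dr}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the dichotomy for satisfiability on surfaces with distinct variables per clause and bounded variable appearances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Boolean satisfiability over an arbitrary finite set of clause types, where the variables within a clause are distinct, no constants are supplied, every variable appears at most $k$ times, and the incidence graph embeds in a fixed surface. For planar formulas and $k\ge4$, every such variant is in $\PP$ or $\NP$-complete, and for clauses with at most three variables we list the polynomial cases. Unless $\PP=\NP$, there is no dichotomy in any other case with $k\ge2$. For planar formulas with $k\in\{2,3\}$, and on every surface other than the sphere even with unbounded appearances, each problem in $\NP$ is polynomial-time Turing equivalent to one of the variants.
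\end{abstract}

\section{Introduction}

Many restricted forms of the satisfiability problem are known to be $\NP$-complete. Lichtenstein \cite{Lic} proved this for \textsc{3-Sat} with a planar incidence graph, Tovey \cite{Tov} for clauses of three distinct variables with at most four appearances per variable, and Kratochv\'il \cite{Kra} for both restrictions together. Darmann, D\"ocker and Dorn \cite{DDD} obtained hard planar variants with bounded appearances in which all clauses are monotone. Their variants need clauses of size two or duplicates of a variable within a clause, and they asked whether some bound on appearances gives a hard variant with three distinct variables per clause. Pilz \cite{Pil} showed that all such formulas are satisfiable. Requiring distinct variables can therefore destroy hardness in the plane.

Behind these results lies a general question: which clause types give a hard variant, and is every variant either easy or hard? The known classifications do not answer it. Schaefer's dichotomy \cite{Sch} places no restriction on the formulas. Dalmau and Ford \cite{DF} showed that it survives a bound of three appearances if both constants are available and planarity is not required. The planar dichotomy of Dvo\v{r}\'ak and Kupec \cite{DK} and Kazda, Kolmogorov and Rol\'inek \cite{KKR} has no bound on appearances, and by Pilz's theorem its hardness part relies on duplicates.

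Throughout, $\Gamma$ is a finite set of nonempty Boolean relations of positive arity. A \emph{clause} is an expression $R(x_1,\dots,x_r)$, where $R\in\Gamma$ and the $x_i$ are variables. Negations and constants can be used only as far as they are built into $\Gamma$. The \emph{incidence graph} joins each clause to its variables. Surfaces are compact, connected and without boundary. Reductions are polynomial-time many-one reductions, while two problems are \emph{equivalent} if each can be solved in polynomial time with an oracle for the other.

In this paper, we determine all surfaces and all bounds $k\in\{2,3,\dots,\infty\}$ on appearances for which formulas with distinct variables per clause obey a dichotomy. Assuming $\PP\ne\NP$, this happens exactly when the surface is the sphere and $k\ge4$ (Corollary~\ref{cor:main}). In that case a variant either has only satisfiable instances or is as hard as the planar problem with duplicates and unbounded appearances (Theorem~\ref{thm:jump}). Among clause types with at most three variables, the variant that Darmann, D\"ocker and Dorn asked about is essentially the only one that loses its hardness (Corollary~\ref{cor:ternary}). In all other cases the variants capture every problem in $\NP$ (Theorems~\ref{thm:surface} and~\ref{thm:small}). In particular, with unbounded appearances the dichotomy holds in the plane and fails on the torus, unless $\PP=\NP$.

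Several ingredients come from earlier work. Splitting a variable of a minimal unsatisfiable formula is the idea behind the jump theorem of Kratochv\'il, Savick\'y and Tuza \cite{KST}. Simulating equality with the help of constants follows \cite{DF,DGJR}. Feder and Vardi \cite{FV} ruled out dichotomies for fragments of second-order logic by running an oblivious Turing machine on a grid. Certifying by colours that nearby vertices are distinct goes back to H\"aggkvist and Hell \cite{HH}.

\section{Planar variants with at least four appearances}

\begin{definition}[\ssat{k}]\
\begin{itemize}
\item \textbf{Input:} A collection of clauses over $\Gamma$ with the following properties:
\begin{enumerate}
\item The incidence graph embeds in the surface $\Surf$.
\item The variables within each clause are distinct.
\item Each variable appears at most $k$ times.
\end{enumerate}
\item \textbf{Question:} Is there an assignment that satisfies all clauses?
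\end{itemize}
\end{definition}

For the sphere we write \psat{k}, and \psatstar\ denotes the planar problem without properties 2 and 3. All these problems belong to $\NP$.

\begin{theorem}\label{thm:jump}
Let $4\le k\le\infty$. If \psat{k} has an unsatisfiable instance, then \psatstar\ reduces to \psat{k}.
\end{theorem}

\begin{proof}
We may take $k$ finite. If $\Gamma$ is Horn or dual Horn, then \psatstar\ is in $\PP$ and the claim is trivial. So assume that some relation of $\Gamma$ is not closed under coordinatewise $\vee$, and some relation is not closed under $\wedge$.

A \emph{copier} is an instance of \psat{k} with $d$ marked variables on the outer face, each appearing at most $k-1$ times, on which the satisfying assignments take exactly the values $0\dots0$ and $1\dots1$. It suffices to construct copiers in time polynomial in $d$. Indeed, we can then replace each variable of an instance of \psatstar\ by a copier and give each appearance its own marked variable, in the cyclic order of a plane drawing.

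Say that \emph{constants are available} if, for each $c\in\{0,1\}$, some satisfiable instance of \psat{k} forces the value $c$ on a variable with at most $k-1$ appearances.

\medskip\noindent\emph{Case 1: constants are available.}
We can fix any argument of a clause by attaching such an instance, and we can project an argument away by filling it with a new variable. Let $R\in\Gamma$ not be closed under $\vee$. Then there are $a,b\in R$ and a coordinate $i$ such that $a_i=0$, $b_i=1$, and flipping coordinate $i$ of $a$ leads out of $R$. For this $a$ and $i$, choose $b$ as close to $a$ as possible. The two tuples differ in a further coordinate $j$. Fix all coordinates in which they agree. Then $b$ is the only remaining tuple with a $1$ in coordinate $i$. The projection $R'$ to $(i,j)$ therefore contains $(0,a_j)$ and $(1,1-a_j)$, but not $(1,a_j)$.

Thus $R'$ is equality or an implication, or it contains $01$ and $10$ but not $11$. Dually, we get a relation $R''$ that is equality or an implication, or contains $01$ and $10$ but not $00$. If one of the two is equality or an implication, place it on all edges of a directed cycle of $2d$ variables. Otherwise place $R'$ and $R''$ alternately on this cycle. Marking every second variable gives a copier.

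\medskip\noindent\emph{Case 2: constants are not available.}
A \emph{negator of weight $h$} is an instance with variables $x,x'$ on a common face, where $x$ appears at most $h-1$ times, $x'$ appears once, and the satisfying assignments take exactly the values $01$ and $10$ on $(x,x')$. Negators of weight $h\le k$ can be chained by identifying $x'$ in one with $x$ in the next. Each joint then appears at most $h$ times. If $h\le3$, marking every second joint gives a copier, so it remains to find a negator of weight $3$.

To \emph{split} a variable $x$ that appears $h\ge2$ times is to replace one of its appearances by a new variable $x'$. This preserves planarity and leaves $x,x'$ on a common face. If a split turns an unsatisfiable instance into a satisfiable one, then $x\ne x'$ in every satisfying assignment. Since constants are not available, the result is a negator of weight $h$.

Among the unsatisfiable instances with the fewest clauses, choose $\mathcal I$ with the most variables appearing in it. Some variable appears at least twice, since all relations are nonempty, and every split makes $\mathcal I$ satisfiable. Hence there is a negator of weight $k$, and we are done if some variable appears two or three times.

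Otherwise, delete from the incidence graph the variables that appear once. What remains is a simple planar bipartite graph, so it has a vertex of degree $r\le3$, and this vertex must be a clause $C$. Let $R$ be the projection of $C$ to its $r$ remaining variables $y_1,\dots,y_r$. There is a tuple $a\notin R$, for otherwise $C$ could be removed from $\mathcal I$.

Form a new instance from $C$ alone and a new variable $x$. Lead a chain of negators from each $y_i$ to $x$, with one negator if $a_i=1$ and two if $a_i=0$. This instance is planar, $x$ appears $r$ times, and $x=0$ is impossible. If it were satisfiable, it would force $x=1$ with at most $3\le k-1$ appearances, and one more negator ending in $x$ would force a $0$. Constants would then be available. Hence the instance is unsatisfiable. It becomes satisfiable once all appearances of $x$ are separated, so one of the splits that separate them yields a negator of weight $3$.
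\end{proof}

A relation $R$ is \emph{self-complementary} if it is closed under flipping all coordinates. Let $dR$ consist of the tuples $(a_1+a_2,\dots,a_r+a_1)$ modulo $2$ with $a\in R$. A set of tuples is an \emph{even $\Delta$-matroid} if, whenever two members differ in a coordinate $i$, they differ in a coordinate $j\ne i$ such that flipping $i$ and $j$ in the first gives a member.

Call $\Gamma$ \emph{planar-tractable} if it lies in one of Schaefer's classes ($0$-valid, $1$-valid, Horn, dual Horn, bijunctive, affine), or if every $R\in\Gamma$ is self-complementary and $dR$ is an even $\Delta$-matroid for every order of the arguments. The planar dichotomy \cite{DK}, \cite[Theorem~16]{KKR} concerns drawings that respect the order of the arguments. Applied to the closure of $\Gamma$ under permuting arguments, it shows that \psat{\infty} is in $\PP$ if $\Gamma$ is planar-tractable, and that \psatstar\ is $\NP$-complete otherwise. Theorem~\ref{thm:jump} now yields a dichotomy.

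\begin{corollary}\label{cor:dich}
Let $4\le k\le\infty$. Then \psat{k} is in $\PP$ if $\Gamma$ is planar-tractable or all instances are satisfiable. Otherwise it is $\NP$-complete.
\end{corollary}

For clauses with at most three variables the second condition can be made explicit. We regard a relation of smaller arity as ternary by adding unconstrained arguments.

\begin{theorem}\label{thm:ternary}
Let all relations of $\Gamma$ have arity at most three, and let $4\le k\le\infty$. All instances of \psat{k} are satisfiable if and only if every relation contains $000$, or every relation contains $111$, or every relation contains the six non-constant triples.
\end{theorem}

\begin{proof}
The first two conditions clearly suffice. The third suffices because every planar formula with three distinct variables per clause has an assignment that is constant on no clause. This is Pilz's argument \cite[Theorem~12]{Pil}; see also \cite[Theorem~4.4]{DDD2}.

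Suppose that all three conditions fail. Up to permuting arguments and exchanging $0$ and $1$, the set $\Gamma$ has relations that imply the disjunctions $\{x,y,z\}$, $\{\bar x,\bar y,\bar z\}$ and $\{\bar x,y,z\}$. It suffices to find an unsatisfiable planar formula of such disjunctions with at most four appearances per variable. Let $O(d,x)$ consist of
\[
\{a,b,c\},\quad\{\bar a,b,c\},\quad\{\bar b,c,d\},\quad\{\bar c,d,x\},
\]
where $a,b,c$ are new. These clauses imply $d\vee x$, and $a,b,c,d,x$ appear $2,3,4,2,1$ times, respectively. The first two clauses form a $K_{2,3}$, and the other two can be drawn in its face between $b$ and $c$, with $d$ and $x$ on a common face.

The formula $O(d,x)\wedge O(\bar d,x)\wedge O(e,\bar x)\wedge O(\bar e,\bar x)$ is thus planar and unsatisfiable, and no variable appears more than four times. Replace each of its clauses of the form $\{u,\bar y,\bar z\}$ by $\{\bar v,\bar y,\bar z\}$ and $O(v,u)$, where $v$ is new. This preserves all three properties and leaves only the permitted disjunctions.
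\end{proof}

For arity at most three, any two members of $dR$ differ in exactly two coordinates, so the $\Delta$-matroid condition always holds. This gives a complete list.

\begin{corollary}\label{cor:ternary}
Let all relations of $\Gamma$ have arity at most three, and let $4\le k\le\infty$. Then \psat{k} is in $\PP$ if $\Gamma$ lies in one of Schaefer's classes, or every relation is self-complementary, or every relation contains the six non-constant triples. Otherwise it is $\NP$-complete.
\end{corollary}

\section{Variants that simulate a Turing machine}\label{sec:sim}

Both negative results use the same clause types. A clause stands for a cell of a computation table, and neighbouring cells communicate through a long block of shared variables. The code for this communication is chosen so that an incorrectly wired block imposes no restriction.

Fix a language $L\subseteq\{0,1\}^*$ in $\NP$. Since all languages in $\PP$ are equivalent, we may assume $L\ne\{0,1\}^*$. Let $M$ be a nondeterministic polynomial-time machine for $L$ with a single one-way infinite tape. We take $M$ to be oblivious, so that its head positions and halting time depend only on the input length. Every computation ends with an accepting or a rejecting instruction, and all other instructions move the head. We also assume that $M$ always uses at least four tape squares and three steps.

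There are six \emph{directions}, in the opposite pairs $\dr r,\dr l$ (right, left), $\dr u,\dr d$ (up, down) and $\dr f,\dr b$ (forward, back). The \emph{type} of a \emph{cell} consists of a letter from $\{0,1,\square\}$ and a nonempty set of directions, its \emph{ports}. A \emph{board} is a finite set of cells with disjoint \emph{links}, each joining two ports of opposite directions. A port in no link is \emph{open}. For a word $v$ of directions, $cv$ is the cell reached from $c$ by following $v$, if it exists. The partial map $c\mapsto cv$ is injective. We fix a word $\omega\in\{\dr{ru},\dr{rru}\}$.

\begin{definition}
A \emph{grid} for $w\in\{0,1\}^*$ in a board consists of distinct cells $c_{ij}$, $0\le i<n_1$, $0\le j<n_2$, together with links witnessing
\[
c_{ij}\dr r=c_{i+1,j},\qquad c_{ij}\dr u=c_{i,j+1},\qquad c_{00}\dr f=c_{00}\omega
\]
for all indices in range. Its cells have no further ports $\dr r,\dr l,\dr u,\dr d$, and the letters in row $0$ spell $w$ followed by zero or more blanks $\square$. The grid is \emph{bad} if $w\notin L$ and $M$ uses at most $n_1$ tape squares and $n_2$ steps on $w$.
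\end{definition}

Distinct grids in a board are disjoint, since they are components with respect to the horizontal and vertical links. With an oracle for $L$, the bad grids can be found in polynomial time.

\begin{lemma}\label{lem:board}
There are a finite alphabet $A$ and, for each type $t$, a set $Q_t$ of admissible labellings of its ports by $A\cup\{\bot\}$, with the following properties.
\begin{enumerate}
\item[(a)] In a board without bad grids, the links can be labelled by symbols of $A$, and the open ports by $\bot$, so that all cells are labelled admissibly.
\item[(b)] The cells of a bad grid cannot be labelled admissibly so that the two ports of each link of the grid carry the same symbol of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first state local rules for a \emph{record} at each cell. A record consists of the type of the cell, one of five colours, two flags, a tape symbol, and possibly a non-rejecting instruction of $M$ that reads this symbol. A \emph{corner} is a cell that has neither port $\dr l$ nor port $\dr d$. A cell $c$ is \emph{faulty} in each of the following cases.
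\begin{enumerate}
\item[(F1)] It has an open port $\dr r$, $\dr l$, $\dr u$ or $\dr d$.
\item[(F2)] The cells $c,c\dr r$ differ in their vertical ports, or $c,c\dr u$ differ in their horizontal ports.
\item[(F3)] It has ports $\dr r$ and $\dr u$, but $c\dr{ru}$ and $c\dr{ur}$ do not both exist with the same colour.
\item[(F4)] It has no port $\dr d$, its letter is $\square$, and $c\dr r$ has another letter.
\item[(F5)] It is a corner, but $c\dr f$ and $c\omega$ do not both exist with the same colour.
\end{enumerate}
The rules at $c$ are as follows.
\begin{enumerate}
\item[(R1)] If $c$ has the first flag, then $c$ has the second flag or $c\dr r$ has the first. If $c$ has the second flag, then $c$ is faulty or $c\dr u$ has the second flag.
\item[(R2)] If $c$ has no port $\dr d$, its tape symbol is its letter. Such a cell carries an instruction exactly if it is a corner without the first flag, and this is then an instruction for the initial state.
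\item[(R3)] If $c\dr u$ exists, its tape symbol is the one written by the instruction of $c$, or the symbol of $c$ if there is no instruction. It carries an instruction exactly if an instruction at $c\dr l$ or $c\dr r$ moves the head towards $c$, and this is then an instruction for the state just entered.
\end{enumerate}
In a grid no cell is faulty, whatever the colours are, so (R1) permits no flags. In a bad grid, (R2) and (R3) would then describe a complete computation on $w\notin L$ that does not reject. Hence the rules cannot be met on a bad grid.

Now consider a board without bad grids. The pairs $\{c\dr{ru},c\dr{ur}\}$ and $\{c\dr f,c\omega\}$ that consist of two distinct cells form a graph of maximum degree at most four. Colour it properly. Give $c$ the second flag if some $c\dr u^j$ is faulty, and the first flag if some $c\dr r^i\dr u^j$ is faulty, where $i,j\ge0$.

Let $c$ be a corner without the first flag. By injectivity, the cells $c\dr r^i$ form a path, and by (F1) it ends in a cell without port $\dr r$. By (F2) none of them has a port $\dr d$. So the columns above them are disjoint paths, which end in cells without port $\dr u$. Induction on the row number, using (F2) and (F3), shows that the columns have equal height and that the horizontal ports and links are those of a rectangle. By (F4) and (F5) this rectangle is a grid.

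This grid is not bad, so either its word is in $L$, or the head leaves the grid before $M$ halts. In both cases we can enter a computation that does not reject inside the grid. All cells outside these grids get no instruction. Their tape symbols are chosen constant along vertical links and in accordance with (R2), which is possible since a column has at most one cell without port $\dr d$. Now all rules hold.

It remains to express the rules by labels. A \emph{view} is a partial map from words of at most three directions to records, defined on the empty word. The rules at $c$ depend only on the view $v\mapsto(\text{record of }cv)$. Let $A$ be the set of ordered pairs of views. A labelling belongs to $Q_t$ if there is a view $V$ that obeys the rules, has type $t$ at the empty word, and satisfies the following for each direction $\delta$.
\begin{itemize}
\item If port $\delta$ is absent or labelled $\bot$, then $V$ is undefined on all words starting with $\delta$.
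\item Otherwise the label is $(V,V')$ for $\delta\in\{\dr r,\dr u,\dr f\}$ and $(V',V)$ for the other directions, where $V'(v)=V(\delta v)$ for all $|v|\le2$.
\end{itemize}
The views of the records constructed above give (a). For (b), take as the record of each cell the value of its view at the empty word. By induction on word length, the views agree with these records on all words over $\dr r,\dr l,\dr u,\dr d$, and on the word $\dr f$ at the corner. The rules consult no other words, so they would hold on the bad grid.
\end{proof}

Next we choose the code. A \emph{cube} is a map $\varphi\colon\{0,1\}^s\to\{0,1\}^m$ given by a string $z$ and disjoint nonempty sets $I_1,\dots,I_s$ of positions: $\varphi(y)$ arises from $z$ by flipping every $I_j$ with $y_j=1$.

\begin{lemma}\label{lem:code}
Fix a finite alphabet $\Sigma$, an integer $\rho\ge1$ and a polynomial $m=m(s)\ge s$. For all large $s$ there is a map $\chi\colon\{0,1\}^m\to\Sigma$ with the following property. Take at most $\rho$ cubes $\varphi_i$ and sets $D_i\subseteq\Sigma$. Call $y$ \emph{consistent} if, for every string $z$, the sets $D_i$ with $\varphi_i(y)=z$ have a common element. If at least half of all $y$ are consistent, then some $y$ satisfies $\chi(\varphi_i(y))\in D_i$ for all $i$. In particular, $\chi$ is surjective.
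\end{lemma}

\begin{proof}
Choose $\chi$ uniformly at random, and fix the cubes and sets. Cubes are injective, so the set of images of a point $y$ meets that of at most $\rho^2$ points. We can thus pick at least $2^{s-1}/\rho^2$ consistent points with disjoint sets of images. They succeed independently, each with probability at least $|\Sigma|^{-\rho}$, so all fail with probability $\exp(-\Omega(2^s))$. There are at most $(2s+2)^m$ cubes, and hence $\exp(O(m\log s))$ choices of cubes and sets. The union bound completes the proof.
\end{proof}

\paragraph{The relations.}
Let $q\in\{2,3\}$. We form three disjoint \emph{families} of $q$ \emph{kinds} each. A family consists of two opposite directions and, if $q=3$, a new \emph{guard kind}. Let $\Sigma$ consist of $A$ and of all sets that contain exactly one kind from each family. Take $\chi$ from Lemma~\ref{lem:code}, with $\rho$ and $m$ to be specified later.

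A \emph{block} is a sequence of $m$ arguments of a clause, and it has a kind $\tau$. Suppose it carries the string $z$. If $\chi(z)\in A$, the block \emph{reads} $\chi(z)$. If $\chi(z)$ is a set not containing $\tau$, it reads $\bot$. Otherwise it is \emph{illegal}. Two facts are immediate.
\begin{enumerate}
\item[(i)] If $q$ legal blocks whose kinds form a family carry the same string, they read the same symbol of $A$.
\item[(ii)] For at most $q$ blocks whose kinds do not form a family, some symbol of $\Sigma$ is read as $\bot$ by all of them.
\end{enumerate}
For each type $t$, let $R_t$ have one block for each port, of the corresponding kind. It holds if all blocks are legal and their readings belong to $Q_t$. For each guard kind, a \emph{guard relation} states that a single block of this kind is legal. Let $\Gamma_L$ be the set of all these relations. They are nonempty by Lemma~\ref{lem:board}(a), applied to a single cell, and the surjectivity of $\chi$.

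Consider a formula over $\Gamma_L$ and a collection of disjoint sets of $q$ blocks, called \emph{groups}. This defines a board: its cells are the clauses with a relation $R_t$, and its links are given by the groups whose kinds form a family. An assignment \emph{cuts} a group if its blocks do not all carry the same string, and it cuts a grid if it cuts one of its links. By (i) and Lemma~\ref{lem:board}(b),
\begin{equation}\label{eq:cut}
\text{every satisfying assignment cuts all bad grids.}
\end{equation}

For the converse direction we will select at least one link from each bad grid and remove the selected links. The remaining board has no bad grid, and we label it by Lemma~\ref{lem:board}(a). The \emph{target} of a block is $\{a\}$ if the block belongs to a remaining link with label $a$. For any other block, the target is the set of symbols that it reads as $\bot$. An assignment satisfies the formula if $\chi$ maps the string of every block into its target. By (ii), the targets within a group have a common element unless the group is a selected link, and the targets of any $q-1$ blocks of a selected link have a common element.

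Finally, for a word $w$, take a grid for $w$ with no open ports that is large enough for the computations of $M$. Let $\mathcal I_w$ have one clause for each cell and $m$ new variables for each link. These variables fill both ports of the link in the same order and, if $q=3$, also a guard clause of the same family. Each variable appears exactly $q$ times, and no assignment cuts a link. By \eqref{eq:cut}, Lemma~\ref{lem:board}(a) and surjectivity, $\mathcal I_w$ is satisfiable if and only if $w\in L$.

\section{Variants on surfaces other than the sphere}

\begin{theorem}\label{thm:surface}
Let $\Surf$ be a surface other than the sphere, and let $L\in\NP$. There is a finite set $\Gamma$ of Boolean relations such that \ssat{k} is equivalent to $L$ for every $k$ with $2\le k\le\infty$.
\end{theorem}

\begin{proof}
Let $g$ be the Euler genus of $\Surf$ and put $\gamma=12(g+1)$. Take $\Gamma=\Gamma_L$ with
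\[
q=2,\qquad \omega=\dr{rru},\qquad \rho=2,\qquad m=\gamma+(6\gamma+1)(s+2g).
\]
For the standard facts on embeddings used below, see \cite{MT}.

A grid can be drawn in the plane with one crossing, so it embeds in $\Surf$. The incidence graph of $\mathcal I_w$ arises by replacing each link with $m$ parallel paths, and it embeds as well. Hence $L$ reduces to \ssat{2}. It remains to solve \ssat{\infty} with an oracle for $L$.

We claim that every nonempty set $\mathcal B$ of blocks of an instance has a subset of one or two blocks with $s+2g$ \emph{own variables}. By this we mean variables that occur in each block of the subset and in no other block of $\mathcal B$.

Consider the subgraph of the incidence graph formed by the appearances in $\mathcal B$, and let it contain $\nu$ clauses. Since the variables of a clause are distinct, the degree of a variable is its number of appearances in $\mathcal B$. Call a variable \emph{heavy} if its degree is at least three, and call two clauses \emph{neighbours} if they share a variable of degree two. Suppose that the $h$ heavy variables have $e$ incident edges. Then $h\le e/3$, and Euler's formula gives $e\le2(\nu+h)+2g$, so $e\le6\nu+6g$. It also shows that there are at most $3\nu+3g$ pairs of neighbours.

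Some clause therefore has at most $\gamma$ heavy variables and at most $\gamma$ neighbours. Take one of its blocks in $\mathcal B$. As a clause has at most six blocks, the non-heavy variables of this block fall into at most $6\gamma+1$ classes, according to the other block of $\mathcal B$, if any, that contains them. One class has at least $s+2g$ members, which proves the claim.

Starting with all blocks, we repeatedly remove such a subset. In polynomial time this partitions the blocks into parts $P_1,P_2,\dots$, where the own variables of a part occur in no later part. Let the groups be the parts of size two.

Choosing one own variable for each link shows that the resulting board embeds in $\Surf$. A bad grid is not planar. Indeed, it has $n_1\ge4$ and $n_2\ge3$, so its rectangle is a subdivision of a $3$-connected planar graph, in which $c_{00}$ and $c_{21}$ share no face. Since Euler genus is additive over components, there are at most $g$ bad grids. Cutting a grid depends on the values of just two variables. We can therefore test by exhaustive search, in polynomial time, whether some assignment cuts all bad grids. If none does, the instance is unsatisfiable by \eqref{eq:cut}.

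Suppose that some assignment does. In each bad grid select a link that it cuts, and freeze two variables that witness the cut. At most $2g$ variables are frozen. Define the targets as in Section~\ref{sec:sim}, and treat the parts from last to first. Varying $s$ unfrozen own variables of a part gives a cube for each of its blocks. If the part is a selected link, its two strings always differ. Otherwise its targets have a common element. So every point is consistent, and by Lemma~\ref{lem:code} we can meet the targets of the part. This does not affect the parts already treated. In the end all targets are met, and the instance is satisfiable.
\end{proof}

The proof also shows that all planar instances over this $\Gamma$ are satisfiable, so Theorem~\ref{thm:jump} does not apply to it.

\section{Planar variants with two or three appearances}

In the plane, any number of bad grids can be combined, and a nearly complete one acts as a negator. Blocks can thus be wired together indirectly. We use the bound on appearances to find all such connections, with the help of three known results.
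\begin{itemize}
\item Lov\'asz \cite{Lov}: if any $j\ge1$ sets of a finite family cover at least $j+1$ elements, then one can choose two elements from each set so that the chosen pairs form a forest.
\item Haxell \cite{Hax}: if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into classes of size $2\Delta$, then some independent set meets every class.
\item Erd\H{o}s and Rado \cite{ER}: among any $6p^4$ sets of size at most three, not necessarily distinct, there are $p$ that form a \emph{sunflower}. That is, they consist of a common \emph{kernel} and pairwise disjoint, possibly empty, \emph{petals}.
\end{itemize}
Let $k\in\{2,3\}$. We take $\Gamma_L$ with
\[
q=k,\qquad\omega=\dr{ru},\qquad\rho=2^{49},\qquad m=2k^2n,\quad\text{where } n=6s^{24},
\]
and with $s$ sufficiently large.

Consider a formula over $\Gamma_L$, not necessarily planar, in which each variable appears at most $k$ times. A collection of groups defines a hypergraph $H$ on the variables. Each group contributes $m$ edges, the $i$-th being the multiset of the $k$ variables in position $i$ of its blocks. An assignment cuts the group exactly if it is non-constant on one of these edges.

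Let $e(X)$ be the number of edges inside a set $X$ of variables. Counting appearances gives $e(X)\le|X|$. Call a component of $H$ \emph{closed} if equality holds for it. Any set $X$ with equality has all its appearances in edges inside $X$, and is therefore a union of closed components.

\begin{lemma}\label{lem:groups}
For every such formula one can compute groups in polynomial time so that the formula is satisfiable if and only if some assignment cuts all bad grids.
\end{lemma}

\begin{proof}
\emph{Step 1: the groups.}
Start without groups. Suppose there are $k$ ungrouped blocks and $s$ components $X$ of the current hypergraph, each with $e(X)=|X|-1$ and each meeting all $k$ blocks. Then make these blocks a group, and call the $s$ components its \emph{switches}. Repeat this as long as possible.

A switch has at most $k$ appearances outside its edges. So it has exactly one in each block of its group, and none in a block that is grouped later or never. Moreover, every edge of an earlier group is contained in the switch or disjoint from it. Flipping all variables of the switch therefore does not affect which earlier groups are cut.

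One direction of the lemma is \eqref{eq:cut}. For the other, let $\alpha$ cut all bad grids. Select the links cut by $\alpha$ and define the targets accordingly. Let $H$ be the final hypergraph and $U$ the set of variables outside its closed components. All variables of ungrouped blocks lie in $U$.

\medskip\noindent\emph{Step 2: sets that can be flipped freely.}
Every nonempty $X\subseteq U$ has $e(X)\le|X|-1$. Call $X$ \emph{tight} if equality holds. Singletons are tight. The union of two intersecting tight sets is tight, because $e(X\cup X')+e(X\cap X')\ge e(X)+e(X')$. So the maximal tight sets, called \emph{clusters}, partition $U$. A cluster has at most $k$ appearances outside the edges it contains.

Call an edge in $U$ \emph{outer} if it lies in no cluster. For a nonempty set $F$ of outer edges, let $N(F)$ be the set of clusters that it meets. Their union $X$ is not tight, and $e(X)\ge|X|-|N(F)|+|F|$. Hence
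\begin{equation}\label{eq:surplus}
|N(F)|\ge|F|+2.
\end{equation}

Divide each ungrouped block into $2kn$ pieces of $k$ positions. Each piece and each outer edge uses $k$ appearances, and each cluster supplies at most $k$ of them. By Hall's theorem, the pieces and outer edges can be matched to distinct clusters that they meet. Let $Y'$ be the set of clusters matched to pieces. Then $|N(F)\setminus Y'|\ge|F|$ for all $F$.

Call $F$ \emph{critical} if equality holds here. By submodularity, critical sets are closed under intersection, so the minimal nonempty ones are disjoint. By \eqref{eq:surplus}, each of these meets at least two clusters of $Y'$, and we join two of them. This gives a graph on $Y'$ of maximum degree at most $k$. Divide the clusters matched to each block into $n$ classes of size $2k$. Haxell's theorem gives an independent set $Y\subseteq Y'$ with one cluster from each class, so that each ungrouped block \emph{owns} $n$ clusters of $Y$. Every nonempty critical set meets a cluster of $Y'\setminus Y$. Therefore $|N(F)\setminus Y|\ge|F|+1$ for every nonempty $F$.

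By Lov\'asz's theorem we can choose two variables in each outer edge so that the pairs form a forest on the clusters outside $Y$. Likewise, the edges inside each cluster yield a forest on its variables. Together these pairs form a forest on $U$. Colour it properly with $0$ and $1$, and use $\alpha$ outside $U$. This assignment is non-constant on all edges in $U$, so it cuts all selected links. The same holds after flipping any clusters of $Y$.

\medskip\noindent\emph{Step 3: the ungrouped blocks.}
In this step, ``block'' means ungrouped block. The \emph{trace} of a cluster is the set of blocks it meets, which has at most $k$ members. We say that clusters form a sunflower if their traces do. A cluster with a trace of size $k$ meets no outer edge and, being tight, is a component of $H$. Since Step~1 has terminated, the kernel of a sunflower of $s$ clusters has at most $k-1$ blocks.

Among the $n$ clusters owned by a block, fix one \emph{large} sunflower of $s^6$ clusters. Also fix, greedily, $n/(2s)$ pairwise disjoint \emph{small} sunflowers of $s$ clusters. All their kernels contain the block, so their petals have at most two blocks. Independently, each block becomes \emph{late} with probability $s^{-2}$ and, if late, picks one of its small sunflowers uniformly at random. A cluster is \emph{noise} for a block $B$ if it belongs to a picked sunflower and has $B$ in its petal. We want the following for every $B$:
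\begin{enumerate}
\item[(A)] At least $s$ petals of the large sunflower of $B$ contain only late blocks.
\item[(B)] At most $48$ clusters are noise for $B$.
\end{enumerate}
The number in (A) is a sum of independent indicators with mean at least $s^2$. By Chernoff's bound, (A) fails with probability at most $\exp(-s^2/8)$. The number in (B) is also such a sum, since each picked sunflower contributes at most one. Its mean is at most $m\cdot s^{-2}\cdot2s/n\le36/s$, so (B) fails with probability at most $(36/s)^{49}$.

Both events depend only on the at most $km$ blocks that share a cluster with $B$. Each event is thus mutually independent of all but $O(m^2)=O(s^{48})$ others. For large $s$, the local lemma \cite{EL} gives a choice for which (A) and (B) hold throughout.

Call a block \emph{secure} if it reads $\bot$ after flipping any subset of its noise clusters. Given a sunflower of $s$ clusters of $Y$, we can flip some of them so that all blocks of its kernel become secure. Indeed, by (ii) these blocks read a common symbol as $\bot$. We apply Lemma~\ref{lem:code} to this symbol and to one cube for each kernel block and each subset of its noise, which makes at most $2\cdot2^{48}$ cubes.

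Apply this operation first for every block that is not late, using $s$ clusters provided by (A). Outside the kernel it changes only late blocks, so afterwards all blocks that are not late are secure. Then apply it for every late block, using its picked sunflower. A block in a petal only has a noise cluster flipped, so a secure block stays secure. In the end all ungrouped blocks meet their targets.

\medskip\noindent\emph{Step 4: the grouped blocks.}
Treat the groups from last to first. Flipping the switches of a group gives a cube for each of its blocks. If the group is not a selected link, every point $y$ is consistent. If it is a selected link, it is still cut when its turn comes. The points $y$ for which all $k$ strings coincide then form an empty set or an affine subspace avoiding $0$. They make up at most half of all points, and all other points are consistent.

In both cases Lemma~\ref{lem:code} lets us meet the targets of the group. By Step~1 this changes neither the groups already treated nor the ungrouped blocks. The final assignment satisfies the formula.
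\end{proof}

\begin{theorem}\label{thm:small}
Let $k\in\{2,3\}$ and $L\in\NP$. There is a finite set $\Gamma$ of Boolean relations such that \psat{k} is equivalent to $L$.
\end{theorem}

\begin{proof}
We first decide, with an oracle for $L$, all formulas over $\Gamma_L$ with at most $k$ appearances. Compute the groups of Lemma~\ref{lem:groups} and the bad grids. We must decide whether each bad grid can choose an edge of $H$ from one of its links so that some assignment is non-constant on all chosen edges.

Let $F$ be a set of edges in one component. Unless $F$ is the whole edge set of a closed component, any $j\ge1$ of its edges cover at least $j+1$ variables. Lov\'asz's theorem then gives an assignment that is non-constant on all of $F$.

For a closed component we use the connection with even cycles observed by Seymour \cite{Sey}. Its incidence multigraph is $k$-regular, so we can match each variable $x$ to an edge containing it. Draw arcs from $x$ to all members of this edge. The digraph is connected and Eulerian, hence strongly connected. If an assignment is non-constant on all edges, then each variable has an arc to a variable of the opposite value, and following such arcs leads to an even directed cycle. Conversely, given such a cycle, assign values alternately along it, and give every other variable the value opposite to that of its successor on a shortest path to the cycle. The existence of an even directed cycle can be tested in polynomial time \cite{RST,McC}.

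It remains to assign each bad grid to a component containing one of its edges, so that every closed component failing this test receives fewer grids than it has edges. Different grids have disjoint sets of edges, so this is a bipartite matching problem with capacities. This completes the algorithm.

For $k=2$ take $\Gamma=\Gamma_L$. Grids with $\omega=\dr{ru}$ are planar, so $\mathcal I_w$ is planar and we are done.

For $k=3$ the guard clauses of $\mathcal I_w$ destroy planarity, and we enlarge $\Gamma_L$. Let $R_t^+$ be the Cartesian product of $R_t$ with one guard relation, of the matching family, for each port $\dr r,\dr u,\dr f$ of $t$. Let $T(x,y,z)=\mathrm{NAE}(x,\bar y,z)$, where $\mathrm{NAE}$ consists of the six non-constant triples. Let $\Gamma$ consist of $\Gamma_L$, all $R_t^+$, and $T$.

Merge each guard clause of $\mathcal I_w$ with the cell at the $\dr r$, $\dr u$ or $\dr f$ port of its link. The result is planar, but each variable appears twice in one clause and once in another. Replace these three appearances by new variables $a,b,c$, and add
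\[
T(a,b,d),\quad T(b,c,d),\quad T(c,a,d)
\]
with a new variable $d$. For either value of $d$, these clauses form a cycle of implications and state that $a=b=c$. They can be drawn as a hexagon with $d$ inside. Hence $L$ reduces to \psat{3}.

Conversely, we translate any formula over $\Gamma$ with at most three appearances into one over $\Gamma_L$ with the same bound, to which the algorithm applies. Clauses with a relation $R_t^+$ are split into their factors. A clause $T(x,y,z)$ is expressed by $\mathrm{NAE}(y,y',y')\wedge\mathrm{NAE}(x,y',z)$ with a new variable $y'$.

To express $\mathrm{NAE}$, fix $w\notin L$ and separate the three appearances of one variable of $\mathcal I_w$. The three resulting variables cannot all be equal. If they are given any non-constant values, select their link. We can meet its targets by Lemma~\ref{lem:code}, using $s$ other variables of the link, and the remaining targets by surjectivity. So this formula expresses $\mathrm{NAE}$ with one appearance of each argument.
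\end{proof}

If $\PP\ne\NP$, then by Ladner's theorem \cite{Lad} some language in $\NP$ is neither in $\PP$ nor $\NP$-hard under Turing reductions. Corollary~\ref{cor:dich} and Theorems~\ref{thm:surface} and~\ref{thm:small} thus combine as follows.

\begin{corollary}\label{cor:main}
Assume $\PP\ne\NP$. Let $\Surf$ be a surface and $2\le k\le\infty$. Then \ssat{k} is in $\PP$ or $\NP$-complete for every $\Gamma$ if and only if $\Surf$ is the sphere and $k\ge4$.
\end{corollary}

\section{Conclusion}

For clauses with distinct variables, and assuming $\PP\ne\NP$, we have found all pairs of a surface and a bound $k\ge2$ on appearances that admit a dichotomy. The positive case gives a short route to new hard planar variants. If $k\ge4$ and $\Gamma$ is not planar-tractable, a single unsatisfiable instance proves $\NP$-completeness. For clauses with at most three variables, it is enough to inspect the relations. For larger arities we give no test for the existence of an unsatisfiable instance.

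Two questions are left open. The relations in Theorems~\ref{thm:surface} and~\ref{thm:small} have very large arity; what is the least arity for which the dichotomy fails? And does Corollary~\ref{cor:dich} have an analogue when every variable must appear exactly $k$ times, as in several variants of \cite{DDD}? Splitting a variable does not preserve this property, so the proof of Theorem~\ref{thm:jump} does not carry over.

\end{document}
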